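# A Short Proof of the Regret Bound for Fourier Follow-the-Regularized-Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier follow-the-regularized-leader (FFTRL) is a sparse online kernel classifier due to Su, Zhang and Zhao. Its regret bound rests on two quoted results, a regret lemma for linear learning and the uniform convergence of random Fourier features. In this paper, we prove the bound without quoting either. The main simplification is in the second ingredient, where one comparison of volumes and one expectation replace the covering net, the union bound and the optimization of the net radius. The argument works for every accuracy $\epsilon>0$ and lowers the constant in the failure probability from $2^8$ to $2^6$. The original proof uses a norm bound on the comparator that its statement omits. We show that the stated inequality can fail without this bound, and we derive it from a sharper inequality that holds for all comparators.

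**Keywords:** Online learning · Kernel approximation · Random Fourier features · Regret bound

## 1 Introduction

An online learner is judged by its regret, the amount by which its total loss exceeds that of a predictor chosen in hindsight. Kernel methods compete with nonlinear predictors, but their models grow with the data. Random Fourier features [6] prevent this growth by replacing the kernel with an inner product of fixed dimension. Lu et al. [3] ran online gradient descent on these features. To obtain sparse models, Su, Zhang and Zhao [10] ran proximal follow-the-regularized-leader (FTRL) with an $L_1$ penalty [4] instead, and named the result FFTRL.

The analyses in [3,10] have two parts. The first bounds the regret against a linear model in the feature space. This part is deterministic and well understood [5,8]. The second shows that the features approximate the kernel uniformly, and it is quoted from Rahimi and Recht [6, Claim 1]. Most of the difficulty lies in this quoted result.

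There are two standard approaches to it. One covers the domain with a net, controls the error on the net and its Lipschitz constant separately, and balances the two failure probabilities. This is the method of [6], refined by Sutherland and Schneider [11]. It gives the probability used in [10] under the additional condition that $\epsilon$ is at most the diameter of the data times the root mean square frequency. The other approach, taken by Sriperumbudur and Szabó [9], combines bounded differences, symmetrization and Dudley's entropy integral. It attains the optimal rate but needs more machinery.

In this paper, we avoid both nets and chaining. A Lipschitz error that is large at one point is large on a ball, whereas the set on which it is large has small expected volume. This idea goes back to the work of Salem and Zygmund [7] on random trigonometric polynomials (see also [2, Ch. 6]). Their frequencies are fixed, while ours are random and have only a second moment, so the Lipschitz constant is unbounded and correlated with the error. Our observation is that its square is at most an average of terms that each involve a single frequency, and that conditioning on a single frequency costs only a constant factor. The required probability then follows directly. The rest of the proof uses the decomposition of [3,10] and the standard FTRL argument of [5], which we write out in full.

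Section 2 describes the algorithm and proves the theorem. Section 3 compares the statement and the proof with the earlier ones, and Sect. 4 concludes.

## 2 Proposed Proof

### 2.1 Algorithm Description

The learner receives $(\mathbf x_t,y_t)\in\mathbb R^n\times\{+1,-1\}$ for $t=1,\dots,T$. Let $k$ be a real, continuous, positive definite and shift-invariant kernel with $k(\mathbf 0)=1$, and let $p$ be its spectral distribution, so that

$$k(\mathbf x,\mathbf x')=k(\mathbf x-\mathbf x')=E_{\mathbf u\sim p}\big[\cos(\mathbf u^{\mathsf T}(\mathbf x-\mathbf x'))\big].\tag{1}$$

FFTRL draws $\mathbf u_1,\dots,\mathbf u_D$ independently from $p$ and uses the features

$$\mathbf z(\mathbf x)=\frac1{\sqrt D}\big[\sin(\mathbf u_1^{\mathsf T}\mathbf x),\cos(\mathbf u_1^{\mathsf T}\mathbf x),\dots,\sin(\mathbf u_D^{\mathsf T}\mathbf x),\cos(\mathbf u_D^{\mathsf T}\mathbf x)\big]^{\mathsf T}.$$

The factor $1/\sqrt D$ is not printed in Eq. (6) of [10], but Eqs. (1) and (14) of that paper require it. We have

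$$\|\mathbf z(\mathbf x)\|_2=1,\qquad \mathbf z(\mathbf x)^{\mathsf T}\mathbf z(\mathbf x')=\frac1D\sum_{j=1}^D\cos(\mathbf u_j^{\mathsf T}(\mathbf x-\mathbf x')).\tag{2}$$

For a loss $l$, write $l_t(f)=l(f(\mathbf x_t),y_t)$ and $l_t(\mathbf w)=l(\mathbf w^{\mathsf T}\mathbf z(\mathbf x_t),y_t)$. As in Theorem 1 of [10], all coordinates share one learning rate in each round. We allow any rates $\eta_1\ge\eta_2\ge\dots>0$, including rates computed from the gradients. Put $\sigma_t=1/\eta_t-1/\eta_{t-1}\geq 0$, with the convention $1/\eta_0=0$.

The algorithm starts at $\mathbf w_1=\mathbf 0$. In round $t$ it takes a subgradient $\mathbf g_t$ of $l_t$ at $\mathbf w_t$ and lets $\mathbf w_{t+1}$ be the minimizer of

$$\Phi_t(\mathbf w)=\lambda\|\mathbf w\|_1+\sum_{s=1}^t\Big(\mathbf g_s^{\mathsf T}(\mathbf w-\mathbf w_s)+\frac{\sigma_s}2\|\mathbf w-\mathbf w_s\|_2^2\Big),\tag{3}$$

where $\lambda\ge0$. With $\mathbf m_t=\sum_{s\le t}(\mathbf g_s-\sigma_s\mathbf w_s)$, the minimizer is given coordinatewise by

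$$\mathbf w_{t+1}=-\eta_t\operatorname{sgn}(\mathbf m_t)\max\{|\mathbf m_t|-\lambda,0\}.\tag{4}$$

This is the update in Algorithm 1 of [10]. Our convention for $\eta_0$ does not affect (4), because $\sigma_1$ enters it only through $\sigma_1\mathbf w_1=\mathbf 0$.

### 2.2 Theoretical Analysis

For a comparator $f^*=\sum_{t=1}^T\alpha_t^*k(\mathbf x_t,\cdot)$, put

$$\|f^*\|_1=\sum_{t=1}^T|\alpha_t^*|,\qquad \mathbf w^*=\sum_{t=1}^T\alpha_t^*\mathbf z(\mathbf x_t).$$

Apart from Fubini's theorem and the inequalities of Markov and Jensen, the only probabilistic fact we use is Hoeffding's lemma [1]: if $Y$ takes values in $[-1,1]$, then $E[e^{s(Y-E[Y])}]\le e^{s^2/2}$ for all real $s$.

**Theorem 1.** *Let the instances lie in a ball of diameter $\tilde R$ in $\mathbb R^n$, and let $k$ be as in (1) with $\varsigma_p^2=E_p[\mathbf u^{\mathsf T}\mathbf u]<\infty$. Let $l$ be convex and $L$-Lipschitz in its first argument, and suppose that the iterates of FFTRL satisfy $\|\mathbf w_t\|_2\le R$ for $t\le T$. Fix $\epsilon>0$ and put*

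$$\delta=2^6\Big(\frac{\varsigma_p\tilde R}{\epsilon}\Big)^2\exp\Big(\frac{-D\epsilon^2}{4(n+2)}\Big).$$

*With probability at least $1-\delta$, all comparators $f^*$ simultaneously satisfy*

$$\sum_{t=1}^T\big(l_t(\mathbf w_t)-l_t(f^*)\big)\le\frac{(\|\mathbf w^*\|_2+R)^2}{2\eta_T}+\frac{L^2}2\sum_{t=1}^T\eta_t+\lambda\|\mathbf w^*\|_1+\epsilon LT\|f^*\|_1.\tag{5}$$

*In particular, whenever $\|\mathbf w^*\|_2\le R$, they satisfy the bound of [10],*

$$\sum_{t=1}^T\big(l_t(\mathbf w_t)-l_t(f^*)\big)\le\frac{(1+\epsilon)\|f^*\|_1^2}{2\eta_T}+L^2\sum_{t=1}^T\eta_t+\frac{3R^2}{2\eta_T}+\sqrt{2D}\lambda R+\epsilon LT\|f^*\|_1.\tag{6}$$

*Proof.* **Regret in the feature space.** The function $\Phi_{t-1}$ is a convex function plus $\|\mathbf w\|_2^2/(2\eta_{t-1})$, and $\mathbf w_t$ minimizes it. Hence $\Phi_{t-1}(\mathbf w)\ge\Phi_{t-1}(\mathbf w_t)+\|\mathbf w-\mathbf w_t\|_2^2/(2\eta_{t-1})$. Add the $t$th summand of (3) and complete the square. Since $\|\mathbf g_t\|_2\le L$ by (2), every $\mathbf w$ satisfies

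$$\Phi_t(\mathbf w)\ge\min\Phi_{t-1}+\mathbf g_t^{\mathsf T}(\mathbf w-\mathbf w_t)+\frac{\|\mathbf w-\mathbf w_t\|_2^2}{2\eta_t}\ge\min\Phi_{t-1}-\frac{\eta_tL^2}2 .$$

As $\min\Phi_0=0$, it follows that $\Phi_T(\mathbf w^*)\ge-\frac{L^2}2\sum_t\eta_t$. We rearrange this using (3), $\|\mathbf w_t\|_2\le R$ and $\sum_t\sigma_t=1/\eta_T$. By convexity of $l_t$,

$$\sum_{t=1}^T\big(l_t(\mathbf w_t)-l_t(\mathbf w^*)\big)\le\sum_{t=1}^T\mathbf g_t^{\mathsf T}(\mathbf w_t-\mathbf w^*)\le\frac{(\|\mathbf w^*\|_2+R)^2}{2\eta_T}+\frac{L^2}2\sum_{t=1}^T\eta_t+\lambda\|\mathbf w^*\|_1.\tag{7}$$

**Error of the features.** For $\mathbf v\in\mathbb R^n$, let

$$h(\mathbf v)=\frac1D\sum_{j=1}^D\big(\cos(\mathbf u_j^{\mathsf T}\mathbf v)-k(\mathbf v)\big),$$

and let $A$ be the event that $|h(\mathbf v_0)|\ge\epsilon$ for some $\mathbf v_0$ with $\|\mathbf v_0\|_2\le\tilde R$. We show that $P(A)\le\delta$. We may assume $\epsilon\le2$ and $\varsigma_p\tilde R>0$, since otherwise $P(A)=0$.

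By (1), $k$ is Lipschitz with constant $E\|\mathbf u\|_2\le\varsigma_p$. So $h$ is Lipschitz with constant

$$\Lambda=\frac1D\sum_{j=1}^Dc_j,\qquad\text{where } c_j=\|\mathbf u_j\|_2+\varsigma_p\ \text{ and }\ E[c_j^2]\le4\varsigma_p^2 .$$

Let $B$ be the ball of radius $2\tilde R$ about the origin, and let $V$ be the fraction of its volume on which $|h|\ge\epsilon/2$.

On $A$, this fraction cannot be small. Put $\theta=\epsilon/(4\Lambda\tilde R)$. Since $h(\mathbf 0)=0$, we have $\epsilon\le|h(\mathbf v_0)|\le\Lambda\tilde R$, that is, $\theta\le1/4$. The ball of radius $\epsilon/(2\Lambda)=2\tilde R\theta$ about $\mathbf v_0$ therefore lies in $B$, and $|h|\ge\epsilon/2$ throughout it. Thus $V\ge\theta^n\ge16\,\theta^{n+2}$ on $A$. With $\gamma=2/(n+2)<1$, this gives

$$\mathbf 1_A\le\Big(\frac{4\Lambda\tilde R}{\epsilon}\Big)^2\Big(\frac V{16}\Big)^\gamma\le\frac{16\tilde R^2}{\epsilon^2}\cdot\frac1D\sum_{j=1}^Dc_j^2\Big(\frac V{16}\Big)^\gamma.\tag{8}$$

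On average, however, $V$ is small, even when one frequency is given. Fix $j$ and $\mathbf v$, and let $s=\pm\epsilon/2\in[-1,1]$. The $j$th summand of $Dh(\mathbf v)$ has absolute value at most $2$, and Hoeffding's lemma applies to each of the others. By independence, $E[e^{sDh(\mathbf v)}\mid\mathbf u_j]\le e^{2+D\epsilon^2/8}$. Markov's inequality for the two signs of $s$ gives

$$P\big(|h(\mathbf v)|\ge\epsilon/2\mid\mathbf u_j\big)\le2e^{-D\epsilon^2/4}\,e^{2+D\epsilon^2/8}\le16\,e^{-D\epsilon^2/8}.$$

Averaging over $\mathbf v\in B$ and applying Jensen's inequality, we obtain

$$E\big[(V/16)^\gamma\mid\mathbf u_j\big]\le\big(E[V/16\mid\mathbf u_j]\big)^\gamma\le e^{-\gamma D\epsilon^2/8}.\tag{9}$$

Now take expectations in (8). Since $c_j$ depends only on $\mathbf u_j$, (9) yields

$$P(A)\le\frac{16\tilde R^2}{\epsilon^2}\cdot4\varsigma_p^2\cdot e^{-\gamma D\epsilon^2/8}=\delta .$$

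**Combining the two bounds.** Every difference $\mathbf x_s-\mathbf x_t$ has norm at most $\tilde R$. Outside $A$, (2) therefore gives, for all $f^*$ and $t$,

$$l_t(\mathbf w^*)-l_t(f^*)\le L\Big|\sum_{s=1}^T\alpha_s^*\,h(\mathbf x_s-\mathbf x_t)\Big|\le\epsilon L\|f^*\|_1 .$$

Summing over $t$ and adding (7) proves (5). Finally, $\|\mathbf w^*\|_2\le\|f^*\|_1$ by (2). If also $\|\mathbf w^*\|_2\le R$, then $(\|\mathbf w^*\|_2+R)^2\le\|f^*\|_1^2+3R^2$ and $\|\mathbf w^*\|_1\le\sqrt{2D}R$, so (6) follows. ∎

## 3 Comparisons

### 3.1 Setting of the Original Theorem

Theorem 1 of [10] asserts (6) with $2^8$ in place of $2^6$. Its statement introduces $R$ as a bound on the iterates only. Its proof also uses $\|\mathbf w^*\|_2\le R$, once in Eq. (12) there and once in the estimate $\lambda\|\mathbf w^*\|_1\le\sqrt{2D}\lambda R$. The following example shows that (6) is false if this condition is simply dropped.

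Take the hinge loss, so that $L=1$, and repeat one example $(\mathbf x,+1)$ for $T=100$ rounds. Let $\eta_t=1/(1+\sqrt t)$, $\lambda>100$ and $\epsilon\le1/2$. If the first $t$ iterates vanish, then $\mathbf m_t=-t\,\mathbf z(\mathbf x)$, and (4) gives $\mathbf w_{t+1}=\mathbf 0$. So all iterates vanish, and the learner's total loss is $100$. The comparator $f^*=k(\mathbf x,\cdot)$ has loss $0$ and $\|f^*\|_1=1$. Yet for $R=0$ the right side of (6) is at most

$$\frac{1.5\cdot 11}{2}+20+50=78.25 .$$

Thus (6) fails for every $D$ and every draw of the features, both for $R=0$ and for all sufficiently small $R>0$. The rates in this example can also arise from the per-coordinate rule in Eq. (8) of [10]: take $n=1$, $k(v)=\cos v$, $x=\pi/4$ and $\alpha=\beta=(2D)^{-1/2}$.

Theorem 1 therefore contains the original theorem under the hypothesis that its proof uses. It also covers all remaining comparators, through (5) or through (6) with $R$ replaced by $\max\{R,\|\mathbf w^*\|_2\}$. The event $A$ depends only on the frequencies, so the result holds for all $T$ at once and for data chosen adaptively within the ball.

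### 3.2 Results and Analysis

The simplest earlier proof we know is that of [10] together with the proofs of the results it quotes, [8, Lemma 2.3] and [6, Claim 1]. Table 1 compares its steps with ours.

**Table 1.** Steps of the two proofs, including those inside quoted results.

| Task | Proof of [10], with [6,8] | Present proof |
|---|---|---|
| Linear regret | General FTRL lemma | One completed square |
| Norm of $\mathbf w^*$ | From uniform approximation | Triangle inequality |
| Error at one point | Hoeffding's bound | The same, given one frequency |
| From one point to all points | Covering number, net, union bound | Volume ratio of two balls |
| Random Lipschitz constant | A second failure event | Part of the same expectation |
| Net radius | Chosen to balance the two events | Not needed |
| Final probability | Simplified assuming $\epsilon\le\varsigma_p\tilde R$ | Obtained directly for all $\epsilon>0$ |
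| Constant | $256$ (reduced to $66$ in [11]) | $64$ |

The covering number of a ball is usually bounded by comparing volumes. Our proof makes that comparison directly on the set where the error is large, so no net is built. Moreover, a net must be fixed before the frequencies are drawn, whereas the radius of our small ball depends on $\Lambda$. This is why the second failure event and the balancing step disappear. We also never evaluate the gradient of $h$ at a random maximizer, a step of [6] in which a gap was pointed out in [9].

We do not claim a better rate of approximation. Before it is simplified, the net bound has the power $2n/(n+2)$ of $\varsigma_p\tilde R/\epsilon$ in place of the square [11, Proposition 1], so it is sharper when this ratio is large. The optimal rate in $D$ is established in [9].

## 4 Conclusion

We have given a short, self-contained proof of the regret bound for FFTRL. Its probabilistic part bounds the volume on which the kernel error is large, from below by Lipschitz continuity and from above by Hoeffding's lemma with one frequency held fixed. The proof gives a smaller failure probability and a sharper regret inequality, and it makes explicit the norm condition behind the original bound. The estimate $P(A)\le\delta$ does not involve the learner, so it can also replace the net argument in other analyses of these features, such as that of Fourier online gradient descent [3].
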